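\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Rinf}{\mathbb R\cup\{+\infty\}}
\newcommand{\zero}{\mathbf 0}
\newcommand{\one}{\mathbf 1}
\newcommand{\UJ}{\ensuremath{\frac12\mathrm{UJ}}}
\newcommand{\dom}{\operatorname{dom}}

\title{An Elementary Proof of the Characterization of\\
L-Extendability through Local Convex Extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yokoyama, Iwamasa, and Kimura recently proved that the local convex extension of a function on \(\Z^n\) is \UJ-convex on the half-integral lattice precisely when the function is integrally convex and is D-convex on each unit hypercube.
They also showed that L-extendability can replace integral convexity in this statement.
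Their proof passes through Coxeter complexes, the existence theorem for \(k\)-submodular relaxations, and the polyhedral complex of affinity domains.

We give a short proof of the full theorem, for functions that may take the value \(+\infty\), in which linear programming duality is the only result quoted.
In the main step, one supporting affine function at the center of a hypercube determines the required coordinate reflection, and submodularity follows by adding a few instances of the \UJ-convexity inequality.
The proof also shows that L-extendable functions are directed discrete midpoint convex.
\end{abstract}

\noindent\textbf{Keywords:} Discrete convex analysis; L-extendability; Integral convexity; Local convex extension; D-convexity; Persistency

\section{Introduction}\label{sec:intro}

A recurring question in discrete convex analysis~\cite{Murota} is how a function on the integer lattice can be extended to a larger domain in a convex manner.
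One answer is to convexify it separately on each unit hypercube.
This produces the \emph{local convex extension}, whose convexity defines the integrally convex functions of Favati and Tardella~\cite{FT}.
Another is to prescribe values at the half-integral points so as to obtain a rescaled UJ-convex function in the sense of Fujishige~\cite{Fujishige}.
The functions for which this is possible are the \emph{L-extendable} functions of Hirai~\cite{Hirai15,Hirai18}.

Yokoyama, Iwamasa, and Kimura~\cite[Theorem~4]{YIK} determined when the first construction is an instance of the second.
This happens if and only if the function is integrally convex and, on each unit hypercube, becomes submodular after some coordinates are reflected.
The latter property is called \emph{D-convexity}.
The equivalence remains true with L-extendability in place of integral convexity.

Most of the work in~\cite{YIK} goes into the necessity of D-convexity.
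It is first established for sets, using Iwamasa's description of UJ-convex sets by Coxeter complexes~\cite{Iwamasa} and the relaxation theorem of Hirai and Iwamasa~\cite{HI}.
A study of the complex of affinity domains then yields one reflection that suits the minimizer sets of all linear perturbations, and submodularity is deduced from its characterization by such sets.
The other implications use the midpoint criterion for integral convexity~\cite[Theorem~A.1]{MMTT}, the Lov\'asz extension~\cite{Lovasz}, a refinement theorem for simplicial divisions~\cite[Theorem~9]{Fujishige}, and the convex extension theorem for L-convex functions~\cite[Theorem~4.5]{Hirai18}.

In this paper, we prove the same theorem (Theorem~\ref{thm:main}) from the definitions and linear programming duality, using none of these results and no simplicial division.
The main simplification is that only one linear perturbation has to be examined, namely one that is minimized at the center of the hypercube.
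It is also minimized at two opposite vertices, and this fact alone gives the submodular inequality by a direct computation (Lemma~\ref{lem:cube}).
For integral convexity, we add a relaxation to its own point reflection, which produces a function with a known minimizer.
A single uncrossing lemma then finishes both this implication and the sufficiency of D-convexity.

Several ideas are borrowed.
The cycle of implications and the use of an opposite pair to select the reflection come from~\cite{YIK}, and a similar crosswise addition of four midpoint inequalities appears, for a different purpose, in the proof of~\cite[Theorem~1]{YIK}.
The iteration in Lemma~\ref{lem:ddm} is the persistency argument for half-integral relaxations; see Kolmogorov~\cite[Proposition~12]{Kolmogorov} and Hirai~\cite[Theorem~2.10]{Hirai15}.
The construction of a point from two-coordinate witnesses in Lemma~\ref{lem:cube} follows a familiar pattern of interpolation, as in Baker and Pixley~\cite{BP}.
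Uncrossing is a standard technique, and the chain representation in Lemma~\ref{lem:quarter} is that of Lov\'asz~\cite{Lovasz}.
All of these arguments are given in full below.

\section{Preliminaries}\label{sec:prelim}

This section fixes the definitions, which agree with those of~\cite{YIK}, and provides two tools: the uncrossing lemma and the rounding identity~\eqref{eq:chain}.

\subsection{Notation}

Functions take values in \(\Rinf\), and the set \(\dom f\) on which \(f\) is finite may be empty.
We put \([n]:=\{1,\dots,n\}\) and \(H:=(\frac12\Z)^n\), and write \(\zero\) and \(\one\) for the constant vectors with entries \(0\) and \(1\).
Inequalities between vectors, the minimum \(\wedge\), the maximum \(\vee\), and all roundings are understood coordinatewise.

\subsection{Local convex extensions and uncrossing}

Let \(f:\Z^n\to\Rinf\).
A \emph{representation} of \(p\in\R^n\) is a finitely supported probability vector \(\lambda\) on \(\Z^n\) with \(\sum_y\lambda_yy=p\).
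Its \emph{cost} is \(\sum_y\lambda_yf(y)\), summed over the support.
The \emph{local convex extension} \(\tilde f(p)\) is the least cost of a representation of \(p\) supported in
\[
N(p):=\{y\in\Z^n\mid \|y-p\|_\infty<1\}.
\]
It agrees with \(f\) on \(\Z^n\), and \(f\) is \emph{integrally convex} if \(\tilde f\) is convex on \(\R^n\).

If the support of a representation of \(p\) has \(\ell_\infty\)-diameter at most \(1\), then it lies in \(N(p)\), because each of its points \(y\) satisfies
\begin{equation}\label{eq:diam}
\|y-p\|_\infty\le\sum_{x\ne y}\lambda_x\|y-x\|_\infty\le1-\lambda_y<1.
\end{equation}
For \(p\in[0,1]^n\) we have \(N(p)\subseteq\{0,1\}^n\), and so \(\tilde f(p)\) is the least cost among \emph{all} representations of \(p\) supported in \(\{0,1\}^n\).
The same rule defines \(\tilde f\) on \([0,1]^n\) when \(f\) is given only on \(\{0,1\}^n\).

\begin{lemma}[Uncrossing]\label{lem:uncross}
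Let \(B\subseteq\Z^n\) be finite and let \(\varphi:B\to\R\).
Call a pair of distinct points \(x,y\in B\cap\dom f\) \emph{reducible} if some \(x',y'\in B\) satisfy
\[
x'+y'=x+y,\qquad f(x')+f(y')\le f(x)+f(y),\qquad
\varphi(x')+\varphi(y')<\varphi(x)+\varphi(y).
\]
If \(p\) has a representation in \(B\) of finite cost \(\gamma\), then it has one in \(B\) of cost at most \(\gamma\) whose support contains no reducible pair.
\end{lemma}

\begin{proof}
The representations of \(p\) in \(B\cap\dom f\) of cost at most \(\gamma\) form a nonempty compact set.
Choose one that minimizes \(\sum_y\lambda_y\varphi(y)\).
If its support contained a reducible pair \(x,y\), then moving the weight \(\min\{\lambda_x,\lambda_y\}\) from \(x\) to \(x'\) and from \(y\) to \(y'\) would give a member of this set with a smaller sum.
\end{proof}

\subsection{\UJ-convexity, L-extendability, and D-convexity}

For \(t\in\frac12\Z\), put \([t]_{\frac12}:=[t]_1:=t\).
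For \(t\in\frac14\Z\setminus\frac12\Z\), exactly one of \(t\pm\frac14\) is an integer; we denote it by \([t]_1\) and the other by \([t]_{\frac12}\).
For \(u,v\in H\), put
\[
u\sqcap v:=\Bigl[\frac{u+v}2\Bigr]_{\frac12},\qquad
u\sqcup v:=\Bigl[\frac{u+v}2\Bigr]_{1}.
\]
A function \(g\) on \(H\), or on \(\{0,\frac12,1\}^n\), is \emph{\UJ-convex} if
\begin{equation}\label{eq:uj}
g(u)+g(v)\ge g(u\sqcap v)+g(u\sqcup v)
\end{equation}
for all \(u,v\).
When \((u+v)/2\in H\), the right-hand side is \(2g((u+v)/2)\).
A function \(f\) on \(\Z^n\) is \emph{L-extendable} if it is the restriction of a \UJ-convex function on \(H\), which is then called a \emph{relaxation} of \(f\).

A function \(f\) on \(\{0,1\}^n\) is \emph{submodular} if \(f(x)+f(y)\ge f(x\wedge y)+f(x\vee y)\) for all \(x,y\).
It is \emph{D-convex} if it becomes submodular after the substitution \(x_i\mapsto1-x_i\) is made in some set of coordinates.

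Both roundings commute with the maps \(t\mapsto k\pm t\) for \(k\in\Z\), and so does the formation of \(\tilde f\) when these maps are applied to coordinates.
We may therefore translate by integer vectors and reflect coordinates freely.
Adding an affine function to \(f\) adds the same function to \(\tilde f\).
This affects neither \eqref{eq:uj} nor D-convexity, since \((u\sqcap v)+(u\sqcup v)=u+v\) and \((x\wedge y)+(x\vee y)=x+y\).

Finally, for a chain \(y^1\le y^2\le y^3\le y^4\) in \(\{0,1\}^n\) with average \(w\), we have
\begin{equation}\label{eq:chain}
[w]_{\frac12}=\frac{y^1+y^4}2,\qquad [w]_1=\frac{y^2+y^3}2.
\end{equation}
Indeed, in each coordinate the chain reads \(0000\), \(0001\), \(0011\), \(0111\), or \(1111\).
Both sides of the first identity are then \(0,\frac12,\frac12,\frac12,1\), respectively, and both sides of the second are \(0,0,\frac12,1,1\).

\section{Integral Convexity of L-Extendable Functions}\label{sec:ic}

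We begin with a midpoint inequality that involves integer points only.
In the terminology of Tamura and Tsurumi~\cite{TT}, it says that \(f\) is \emph{directed discrete midpoint convex}.

\begin{lemma}\label{lem:ddm}
Let \(f:\Z^n\to\Rinf\) be L-extendable, and let \(x,y\in\dom f\).
Let \(x'\) be obtained from \(m:=(x+y)/2\) by rounding each nonintegral coordinate to the adjacent integer on the side of \(x\), and put \(y':=x+y-x'\).
Then \(f(x')+f(y')\le f(x)+f(y)\).
\end{lemma}

\begin{proof}
After reflecting coordinates, we may assume that \(x\ge y\), so that \(x'=\lceil m\rceil\).
Take a relaxation \(g\) of \(f\), and put
\[
G(u):=g(u)+g(2m-u)\qquad(u\in H).
\]
Since \(2m\in\Z^n\), both terms are \UJ-convex, and hence so is \(G\).
Applying \eqref{eq:uj} for \(g\) to \(u\) and \(2m-u\) gives \(G(u)\ge2g(m)=G(m)\).
Thus \(m\) minimizes \(G\), and \(G(m)\le G(x)<+\infty\).
Combining \(G(u)+G(m)\ge G(u\sqcap m)+G(u\sqcup m)\) with \(G(u\sqcap m)\ge G(m)\), we obtain
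\[
G(u\sqcup m)\le G(u)\qquad(u\in H).
\]

The map \(t\mapsto t\sqcup m_i\) on \(\frac12\Z\) is nondecreasing and fixes \(\lceil m_i\rceil\).
It strictly decreases every \(t>\lceil m_i\rceil\): either \(t\ge m_i+1\) and \(t\sqcup m_i\le\frac{t+m_i}2+\frac14<t\), or \(m_i\in\Z\), \(t=m_i+\frac12\), and \(t\sqcup m_i=m_i\).
Consequently, the iteration \(u\mapsto u\sqcup m\) started at \(x\ge\lceil m\rceil\) reaches \(x'\) in finitely many steps.
Hence \(G(x')\le G(x)\), which is the assertion.
\end{proof}

Uncrossing turns this inequality into the convexity of \(\tilde f\).

\begin{theorem}[{\cite[Theorem~1]{YIK}}]\label{thm:ic}
Every L-extendable function \(f:\Z^n\to\Rinf\) is integrally convex.
\end{theorem}

\begin{proof}
Let \(p,q\in\dom\tilde f\), \(0<\theta<1\), and \(r:=\theta p+(1-\theta)q\).
Mixing optimal representations of \(p\) and \(q\) gives a representation of \(r\) of cost \(\gamma:=\theta\tilde f(p)+(1-\theta)\tilde f(q)\).
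Apply Lemma~\ref{lem:uncross} with \(\varphi(y):=\|y\|_2^2\) and with a finite box \(B\subseteq\Z^n\) that contains the support.

Every pair \(x,y\in B\cap\dom f\) with \(\|x-y\|_\infty\ge2\) is reducible.
Indeed, the points \(x',y'\) of Lemma~\ref{lem:ddm} lie in \(B\) and satisfy \(|x'_i-y'_i|=\min\{1,|x_i-y_i|\}\) if \(x_i-y_i\) is odd and \(x_i'=y_i'\) otherwise.
Thus \(\|x'-y'\|_2<\|x-y\|_2\), and the parallelogram law gives \(\varphi(x')+\varphi(y')<\varphi(x)+\varphi(y)\).
We therefore obtain a representation of \(r\) of cost at most \(\gamma\) whose support has \(\ell_\infty\)-diameter at most \(1\).
By \eqref{eq:diam}, \(\tilde f(r)\le\gamma\).
\end{proof}

\section{Proof of the Characterization}\label{sec:char}

We prove one lemma in each direction on a single hypercube, and then pass to the lattice.

\subsection{Functions on a unit hypercube}

The first lemma replaces the analysis of sets and affinity domains in~\cite[Sections~4.1 and~4.2]{YIK}.

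\begin{lemma}\label{lem:cube}
Let \(f:\{0,1\}^n\to\Rinf\), and suppose that the restriction \(g\) of \(\tilde f\) to \(\{0,\frac12,1\}^n\) is \UJ-convex.
Then \(f\) is D-convex.
\end{lemma}

\begin{proof}
We may assume that \(|\dom f|\ge2\).
Passing to the smallest face of the hypercube that contains \(\dom f\), we may also assume that no coordinate is constant on \(\dom f\).
On \(\{0,\frac12,1\}\), the operation \(\sqcap\) returns the common value of its arguments if they agree, and \(\frac12\) otherwise.
Combining all points of \(\dom f\) by \(\sqcap\) therefore gives the center \(c:=\frac12\one\), and \eqref{eq:uj} shows that \(g(c)<+\infty\).

We first normalize \(f\).
By linear programming duality, applied to the program that defines \(\tilde f(c)\), there is an affine function \(\ell\le f\) with \(\ell(c)=g(c)\).
Replacing \(f\) by \(f-\ell\), we have \(g\ge0\) and \(g(c)=0\).
By \eqref{eq:uj}, the zero set of \(g\) is closed under \(\sqcap\) and \(\sqcup\).
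Let \(\lambda\) be an optimal representation of \(c\).
Its support \(S\) consists of zeros of \(g\), and after reflecting coordinates we may assume that \(\zero\in S\).
We prove that \(f\) is now submodular.

We next show that \(g(\one)=0\).
For \(i,j\in[n]\), the \(\lambda\)-average of \(y_i+y_j\) is \(1\), while \(y=\zero\) has positive weight.
Hence some \(y^{ij}\in S\) has \(y^{ij}_i+y^{ij}_j>1\), that is, \(y^{ij}_i=y^{ij}_j=1\).
The zero \(u^i:=y^{i1}\sqcap\dots\sqcap y^{in}\) of \(g\) thus has \(i\)th coordinate \(1\) and has no coordinate \(0\).
Since \(\sqcup\) is the maximum on \(\{\frac12,1\}\), the point \(u^1\sqcup\dots\sqcup u^n\) equals \(\one\), and it is a zero of \(g\).

Finally, let \(x,y\in\{0,1\}^n\), and put \(a:=x\wedge y\), \(b:=x\vee y\), and \(m:=\frac{x+y}2=\frac{a+b}2\).
We apply \eqref{eq:uj}, evaluating its right-hand side by \eqref{eq:chain} for the chain displayed in each line:
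\begin{align*}
g(m)+g(\zero)&\ge g\bigl(\tfrac b2\bigr)+g\bigl(\tfrac a2\bigr)
&&(\zero\le\zero\le a\le b),\\
g(m)+g(\one)&\ge g\bigl(\tfrac{a+\one}2\bigr)+g\bigl(\tfrac{b+\one}2\bigr)
&&(a\le b\le\one\le\one),\\
g\bigl(\tfrac v2\bigr)+g\bigl(\tfrac{v+\one}2\bigr)&\ge g(c)+g(v)
&&(\zero\le v\le v\le\one,\ \ v\in\{a,b\}).
\end{align*}
Add the first two inequalities, and bound the result from below by the third, once for \(v=a\) and once for \(v=b\).
As \(g(\zero)=g(\one)=g(c)=0\), this gives \(2g(m)\ge f(a)+f(b)\).
Since \(f(x)+f(y)\ge2g(m)\) by \eqref{eq:uj}, the function \(f\) is submodular.
\end{proof}

For the converse, we need an inequality at quarter-integral points.

\begin{lemma}\label{lem:quarter}
If \(f:\{0,1\}^n\to\Rinf\) is D-convex, then
\[
2\tilde f(w)\ge\tilde f\bigl([w]_{\frac12}\bigr)+\tilde f\bigl([w]_1\bigr)
\qquad\bigl(w\in[0,1]^n\cap(\tfrac14\Z)^n\bigr).
\]
\end{lemma}

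\begin{proof}
We may assume that \(f\) is submodular and that \(\tilde f(w)<+\infty\).
Apply Lemma~\ref{lem:uncross} to an optimal representation of \(w\), with \(B:=\{0,1\}^n\) and \(\varphi(y):=-\|y\|_1^2\).
Incomparable points \(x,y\in\dom f\) are reducible to \(x\wedge y\) and \(x\vee y\), because this replacement preserves the sum of the two \(\ell_1\)-norms and strictly decreases the smaller one.
Hence \(w\) has an optimal representation supported on a chain.

If a member \(y\) of this chain has a predecessor, take a coordinate \(i\) in which the two differ.
The total weight of \(y\) and the members above it is then \(w_i\in\frac14\Z\).
It follows that all weights are multiples of \(\frac14\).
Listing the members with multiplicity as \(y^1\le y^2\le y^3\le y^4\), we conclude from \eqref{eq:chain} that
\[
2\tilde f(w)=\frac{f(y^1)+f(y^4)}2+\frac{f(y^2)+f(y^3)}2
\ge\tilde f\bigl([w]_{\frac12}\bigr)+\tilde f\bigl([w]_1\bigr).\qedhere
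\]
\end{proof}

\subsection{Functions on the integer lattice}

The characterization now follows by combining the three statements above.

\begin{theorem}[{\cite[Theorem~4]{YIK}}]\label{thm:main}
For \(f:\Z^n\to\Rinf\) and \(z\in\Z^n\), let \(f_z\) be the function \(y\mapsto f(z+y)\) on \(\{0,1\}^n\).
The following three statements are equivalent.
\begin{enumerate}
\item[\textup{(i)}] The restriction of \(\tilde f\) to \((\frac12\Z)^n\) is \UJ-convex.
\item[\textup{(ii)}] \(f\) is L-extendable, and \(f_z\) is D-convex for all \(z\in\Z^n\).
\item[\textup{(iii)}] \(f\) is integrally convex, and \(f_z\) is D-convex for all \(z\in\Z^n\).
\end{enumerate}
\end{theorem}

\begin{proof}
By Section~\ref{sec:prelim}, the local convex extension of \(f_z\) is \(p\mapsto\tilde f(z+p)\) on \([0,1]^n\).
If (i) holds, then \(\tilde f|_H\) is a relaxation of \(f\), and Lemma~\ref{lem:cube} applies to each \(f_z\).
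This gives (ii), which in turn gives (iii) by Theorem~\ref{thm:ic}.

Assume (iii).
Let \(u,v\in H\), and put \(w:=(u+v)/2\) and \(z:=\lfloor w\rfloor\).
The convexity of \(\tilde f\) and Lemma~\ref{lem:quarter}, applied to \(f_z\) at \(w-z\), yield
\[
\tilde f(u)+\tilde f(v)\ge2\tilde f(w)\ge\tilde f(u\sqcap v)+\tilde f(u\sqcup v).
\]
This is (i).
\end{proof}

A function with effective domain in \(\{0,1\}^n\) has a convex local convex extension.
The same two inequalities therefore give the converse of Lemma~\ref{lem:cube}, and we also recover the characterization on a single hypercube~\cite[Theorem~3]{YIK}.

\section{Conclusion}\label{sec:conclusion}

We derived the characterization of Yokoyama, Iwamasa, and Kimura from the \UJ-convexity inequality, an uncrossing argument, and one application of linear programming duality.
Their description of D-convex sets by majority closure~\cite[Theorem~2]{YIK}, although of independent interest, is not needed for this purpose.
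The proof also locates the reflection: on the smallest face containing the effective domain of \(f_z\), any vertex used by an optimal representation of the center can serve as the origin.

The problem of characterizing all L-extendable functions, raised in~\cite{YIK}, is not settled here.
By Lemma~\ref{lem:ddm}, they all lie in the class of directed discrete midpoint convex functions, which is strictly smaller than the class of integrally convex functions~\cite{TT}.

\end{document}
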